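# A Squared Adaptive Internal Model for Flexible Spacecraft: Damping-Independent Attitude Tracking Near Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a flexible spacecraft can reject multi-tone disturbances of unknown frequencies without relying on the damping of its appendages. We propose an adaptive control law that applies the estimated annihilating polynomial of the disturbance twice. The design requires bounds on the inertia, a lower bound on the modal frequencies, and the number of tones on each axis. The disturbance parameters must lie in a known compact set on which the amplitudes are nonzero and the frequencies on each axis are distinct.

We prove that one fixed, sufficiently large gain gives attitude tracking and frequency convergence, provided that the initial mechanical energy and attitude error are small and the commanded slew is slow. The initial estimates may lie in any prescribed bounded set. The gain, the admissible initial conditions and the transient bounds are independent of the number of modes and of their damping. The damping may be zero, and a tone may coincide with a mode. The vibration also decays, unless some undamped mode is undetectable from the hub. An extra term, inactive on all these trajectories, gives global but nonuniform set-point convergence for every spacecraft with positive definite damping.

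**Index Terms.** Flexible spacecraft, adaptive internal model, unknown frequencies, spillover, uniform stability.

## I. Introduction

Precise pointing of a spacecraft requires the rejection of persistent disturbance torques, and the internal model principle is the standard tool for rejecting them exactly. For rigid spacecraft, Chen and Huang treated multi-tone disturbances with known frequencies in [1] and with unknown frequencies in [2].

For flexible spacecraft, Zhong, Chen and Guo [3] solved the problem with known frequencies. Bao, Lu, Deng and Chen [4] then allowed both the frequencies and the inertia to be unknown. Their design dominates the appendage dynamics by a rate gain. The required gain involves the solution of a Lyapunov equation for the appendages, and it diverges as the damping tends to zero. Yet damping is small and poorly known in practice, and every model omits some modes.

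When the frequencies are known, passive internal models avoid this dependence on damping (cf., [5], [6]). The results for unknown frequencies of which we are aware assume a minimum-phase plant [7], norm-bounded unmodelled dynamics [8], or a known plant model [9], [10]. The clamped appendage modes are the transmission zeros of a spacecraft, so these assumptions do not hold uniformly as the damping vanishes. This raises the following question. Can one control law learn the frequencies and remain stable, with the same transient bounds, however many modes there are and however lightly they are damped?

In this paper, we answer the question affirmatively for motions that start near rest and follow a slow reference. We assume inertia bounds, a lower bound on the modal frequencies, and a compact class of disturbances with a known number of distinct, nonvanishing tones on each axis.

The key step is to square the estimated annihilating polynomial. This has two effects.

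1. The damping that the controller supplies to a mode does not change sign at the disturbance frequencies.
2. The estimation error enters the loop only through products of two square-integrable signals.

The mechanical energy can then be bounded without any decay of the modal variables. This gives Theorem 3.1, the main result.

Several ingredients are borrowed. The filter is of the canonical type in [11], and its shift by the angular momentum follows [4]. Repeated internal-model poles are used against period uncertainty in nonadaptive repetitive control [12]. Passivity in one band is combined with small gain in another in [13]. The extra term in Theorem 3.3 is an adaptive high gain in the manner of [14]. To our knowledge, the squared adaptive model and the uniform nonlinear estimate are new.

Section II formulates the problem and shows that the law of [4] can lose stability at any fixed gains. Section III presents the design and its analysis. Section IV gives an example, and Section V concludes.

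**Notation.** Let $D=d/dt$ and $\mathbf i=\sqrt{-1}$. The matrix $a^\times$ represents the cross product with $a$. For a polynomial $f(s)=\sum_j f_js^j$ whose coefficients may depend on time, put $f[x]=\sum_j f_j(t)x^{(j)}(t)$. For constant coefficients we also write $f(D)x$. Scalar formulas act on three-vectors axis by axis. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L_p$ norm on the time interval under consideration.

## II. Problem Formulation and Preliminaries

We use the model of [4]. The unit quaternion $q=\mathrm{col}(q_v,q_4)$, the angular velocity $\omega$ and the modal coordinates $\eta\in\mathbb R^n$ satisfy

$$\dot q_v=\tfrac12(q_4I+q_v^\times)\omega,\qquad \dot q_4=-\tfrac12q_v^T\omega, \tag{1}$$

$$J\dot\omega+\omega^\times J\omega+\delta\ddot\eta=u+d,\qquad \ddot\eta+C\dot\eta+K\eta=-\delta^T\dot\omega . \tag{2}$$

Fix $0<\underline J<\bar J$ and $\nu_0>0$. Let $\mathbb S$ be the class of all systems (2), with any $n$, whose symmetric matrices $J,C,K$ and coupling matrix $\delta$ satisfy

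$$J\le\bar JI,\qquad J_{mb}:=J-\delta\delta^T\ge\underline JI,\qquad K\ge\nu_0^2I,\qquad C\ge0 .$$

The disturbance is

$$d_i(t)=a_{i0}+\sum_{j=1}^{N_i}a_{ij}\sin(\sigma_{ij}t+l_{ij}),\qquad i=1,2,3, \tag{3}$$

where the integers $N_i\ge1$ are known. Let $\mathbb D$ consist of the disturbances (3) with arbitrary phases and with $(a_{i0},a_{ij},\sigma_{ij})$ in a given compact set on which $a_{ij}>0$ and $0<\sigma_{i1}<\dots<\sigma_{iN_i}$. No relation between the $\sigma_{ij}$ and the modal frequencies is assumed.

Define $\tau=u+d$, $\psi=\dot\eta+\delta^T\omega$, and the momentum and mechanical energy

$$h=J\omega+\delta\dot\eta=J_{mb}\omega+\delta\psi,\qquad E=\tfrac12\left(\omega^TJ_{mb}\omega+|\psi|^2+\eta^TK\eta\right).$$

By (2),

$$\dot h=\tau-\omega^\times J\omega,\qquad \dot\psi=-C\dot\eta-K\eta,\qquad \dot E=\omega^T\tau-\dot\eta^TC\dot\eta\le\omega^T\tau . \tag{4}$$

Unless stated otherwise, $c$ and $\beta$ denote positive constants that depend only on $\underline J,\bar J,\nu_0,\mathbb D$ and the design parameters $\lambda,\gamma$ below. They do not depend on the spacecraft, the gain $k$, or the time interval. For example, $\delta\delta^T\le\bar JI$ gives $|\omega|+|h|\le c\sqrt E$.

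The desired attitude $q_d$ satisfies (1) with a $C^1$ angular velocity $\omega_d$ such that

$$\mu^2:=\int_0^\infty|\omega_d|^2dt+\Big(\int_0^\infty|\dot\omega_d|\,dt\Big)^2<\infty .$$

Then $\omega_d\to0$ and $|\omega_d|\le\mu$. A set point has $\mu=0$. A smooth rest-to-rest slew stretched to duration $T$ has $\mu^2=O(1/T)$. By (4) and integration by parts, on any interval,

$$\Big|\int\omega_d^T\tau\,dt\Big|\le c\mu\left(\|E\|_\infty^{1/2}+\|\omega\|_2^2\right). \tag{5}$$

The errors $q_e=q_d^{-1}q$, $\omega_e=\omega-\omega_d$ and $U=1-q_{e4}$ satisfy

$$2\dot q_{ev}=q_{e4}\omega_e+q_{ev}^\times(\omega_e+2\omega_d),\qquad \dot U=\tfrac12q_{ev}^T\omega_e,\qquad |q_{ev}|^2\le2U. \tag{6}$$

**Problem 2.1.** Find one smooth dynamic control law, driven by $q_e$ and $\omega_e$, with the following property for all spacecraft in $\mathbb S$ and all $d\in\mathbb D$. Suppose that $E(0)$, $U(0)$, $\mu$ and the initial deviation of the controller from its steady state are below a common threshold. Then the solution is bounded and $(q_{ev},\omega_e)\to0$. Moreover, $\sup_tE$ and $\int_0^\infty(|q_{ev}|^2+|\omega_e|^2)dt$ have a bound that is independent of the spacecraft and tends to zero with these data.

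The dependence on damping in [4] is not merely an artefact of the analysis there.

**Lemma 2.1.** Let $N_i=1$, and let $J=J_0I$ be known, with $\underline J<J_0\le\bar J$. Consider the law of [4, Theorem 3.1], with the squared frequency on each axis as the adapted parameter, and with any gains and Hurwitz filter. Let all three tones have frequency $\sigma>\nu_0$ and any positive amplitudes. Except for at most one value of $\sigma$, there is a one-mode spacecraft in $\mathbb S$ with $C>0$ for which the steady state is unstable.

*Proof:* First take $\delta=\mathrm{col}(\delta_1,0,0)$, $K=\nu^2$ and $C=0$. The axes decouple in the linearization, and the first axis obeys

$$J_0\dot\omega_1=-k_1q_{e1}-k_2\omega_1-\varphi(t)\theta+F,\qquad 2\dot q_{e1}=\omega_1,\qquad \dot\theta=k_3\varphi(t)\omega_1, \tag{7}$$

$$m_0(D)F=-D(D^2+\sigma^2)\delta_1\ddot\eta,\qquad \ddot\eta+\nu^2\eta=-\delta_1\dot\omega_1 .$$

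Here $k_1,k_2,k_3>0$ are the gains, $\theta$ is the parameter error, and $m_0$ is the cubic characteristic polynomial of the filter. After a time shift, $\varphi$ is a nonzero multiple of $\cos\sigma t$.

For $F=0$, the periodic system (7) is exponentially stable, by the invariance principle applied to $J_0\omega_1^2/2+k_1q_{e1}^2+\theta^2/(2k_3)$. Let $W(\nu)$ be the coefficient of $e^{\mathbf i\nu t}$ in its steady response $\omega_1$ to $F=e^{\mathbf i\nu t}$. This function is continuous.

Write $\langle\cdot\rangle$ for the mean over a period. The response to $\cos\sigma t$ is zero, since a constant $\theta$ absorbs this input. The response to $\sin\sigma t$ is nonzero. It satisfies $\langle\omega_1\cos\sigma t\rangle=0$ because $\theta$ is periodic, and $\langle\omega_1\sin\sigma t\rangle=k_2\langle\omega_1^2\rangle$ by the energy balance. Hence $W(\sigma)$ is real and positive.

For $\nu\ne\sigma$ close to $\sigma$, the Floquet multiplier $e^{2\pi\mathbf i\nu/\sigma}$ is simple at $\delta_1=0$. Taking the leading harmonic of the modal equation shows that its exponent moves to

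$$\mathbf i\nu-\tfrac12\delta_1^2\nu^2\,W(\nu)\,\frac{\mathbf i\nu(\sigma^2-\nu^2)}{m_0(\mathbf i\nu)}+o(\delta_1^2).$$

We have $\operatorname{Im}m_0(\mathbf i\sigma)\ne0$ for all but at most one $\sigma>0$. The real part of the $\delta_1^2$ coefficient then changes sign at $\nu=\sigma$. So some $\nu>\nu_0$ and small $\delta_1$ give a multiplier outside the unit circle. This persists for small $C>0$ and implies instability. ∎

**Remark 2.1.** Lemma 2.1 does not contradict [4], where the gain is chosen after the appendages are given. In Problem 2.1, it must be chosen before.

## III. Main Results

### A. Squared Internal Model Design

We describe one axis and suppress its index. Put $r=2N+1$. Choose any $\gamma>0$ and a common $\lambda>0$ such that $\lambda\le\nu_0/(4r)$ on every axis. For $R\in\mathbb R^N$, define

$$p_R(s)=s^{2N}+R_1s^{2N-2}+\dots+R_N,\qquad m(s)=(s+\lambda)^{2r},$$

$$f_R(s)=m(s)-s(s+\lambda)p_R(s)^2 .$$

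Note that $\deg f_R<2r$. Let $(M,B)$ be the companion realization of $m(D)x=u$, with state $v=\mathrm{col}(x,\dot x,\dots,x^{(2r-1)})$. Put $\phi=\mathrm{col}(x^{(2N-1)},x^{(2N-3)},\dots,\dot x)$. The proposed control law is

$$\begin{aligned}
u&=-ky+f_{\hat R}[x],\qquad y=\omega_e+2\lambda q_{ev},\\
\dot v&=Mv+Bu,\\
\dot{\hat R}&=-\gamma\,\frac{\phi\,\big(x^{(r)}+\phi^T\hat R\big)}{1+|\phi|^2}.
\end{aligned} \tag{8}$$

Every derivative of $x$ in (8) is a component of $v$, so no signal is differentiated.

From now on, let $R$ be the true parameter. Write

$$p(s)=p_R(s)=\prod_j(s^2+\sigma_j^2),\qquad P(s)=sp(s).$$

Let $x^*$ be the multi-tone solution of $m(D)x^*=-d$, and let $v^*,\phi^*$ be the corresponding vectors. Then $P(D)x^*=0$. Define

$$\tilde x=x-x^*,\quad \tilde v=v-v^*,\quad \tilde R=\hat R-R,\quad \tilde p=p_{\hat R}-p,$$

$$e=P(D)x=P(D)\tilde x,\qquad z=\mathrm{col}(e,\dot e,\dots,e^{(r)}).$$

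In estimates, these quantities are stacked over the three axes. Since $m(D)\tilde x=\tau$, a comparison of degrees gives

$$|e|+|p(D)e|\le c|\tilde v|,\qquad |\tau|\le|z|+c|\tilde v| . \tag{9}$$

By (4) and (8),

$$\tfrac{d}{dt}(\tilde v-Bh)=M(\tilde v-Bh)+MBh+B\,\omega^\times J\omega, \tag{10}$$

$$\dot{\tilde R}=-\gamma\,\frac{\phi(\phi^T\tilde R+e)}{1+|\phi|^2}. \tag{11}$$

The first line of (8) says that $ky=-(s(s+\lambda)p_{\hat R}^2)[x]$. Expanding the square gives

$$ky=-(D+\lambda)p(D)e+w,\qquad w=-2\big((s+\lambda)\tilde p\big)[e]-\big(s(s+\lambda)\tilde p^2\big)[x], \tag{12}$$

where

$$|w|\le c\left(|\tilde R||z|+|\tilde R|^2|v|\right). \tag{13}$$

Finally, put $\rho=2kq_{ev}+p(D)e$ and $g=2\dot q_{ev}-\omega_e$. Then (12) yields

$$k\omega_e=-P(D)e+w-\lambda\rho,\qquad \dot\rho=-\lambda\rho+w+kg . \tag{14}$$

By (6), $|g|\le2|q_{ev}|(|\omega_e|+|\omega_d|)$ whenever $q_{e4}\ge0$. Also, $\dot U\le-\frac\lambda2|q_{ev}|^2+\frac1{8\lambda}|y|^2$. Thus, on any interval $[t_0,t_1]$,

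$$\|U\|_\infty+\|q_{ev}\|_2^2+\|\omega_e\|_2^2\le c\left(U(t_0)+\|y\|_2^2\right). \tag{15}$$

**Remark 3.1.** An undamped mode may ring forever, so we cannot expect uniform $L_2$ bounds on $\eta$ or $\tilde v$. We will obtain them for $z$ and $\tilde R$. The remainder (13) is quadratic in exactly these signals. Without the square, it would contain a term linear in $\tilde R$.

### B. Nonlinear Regulation

#### 1) Filter and Estimator Bounds

We use the following standard fact [15]. Suppose that $\varphi$ is continuous, $|\varphi|\le1$, and $\int_t^{t+T}\varphi\varphi^T\ge\alpha I$ for all $t$, where $T,\alpha>0$. Then $\dot\xi=-\gamma\varphi\varphi^T\xi$ is uniformly exponentially stable, with constants determined by $T,\alpha,\gamma$.

**Lemma 3.1.** Suppose that $E\le1$ on $[t_0,t_1]$. Then, on this interval,

$$|\tilde v(t)|\le ce^{-\beta(t-t_0)}|\tilde v(t_0)|+c\|E\|_\infty^{1/2},\qquad |\tilde R(t)|\le|\tilde R(t_0)|+c\int_{t_0}^t|\tilde v| . \tag{16}$$

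There is a constant $\epsilon_1>0$ such that, if also $\|\tilde v\|_\infty\le\epsilon_1$, then

$$|\tilde R(t)|\le ce^{-\beta(t-t_0)}|\tilde R(t_0)|+c\|\tilde v\|_\infty,\qquad \|\tilde R\|_2\le c|\tilde R(t_0)|+c\|z\|_2 . \tag{17}$$

*Proof:* The first bound in (16) follows from (10), since $M$ is Hurwitz. The second follows from (9) and (11), whose homogeneous part does not increase $|\tilde R|$.

On each axis,

$$\phi^*=\sum_jA_j\cos(\sigma_jt+l_j')\,\pi_j,\qquad A_j=\frac{\sigma_ja_j}{|m(\mathbf i\sigma_j)|},$$

where the Vandermonde vectors $\pi_j=\mathrm{col}((-\sigma_j^2)^{N-1},\dots,1)$ form a basis. Uniformly on $\mathbb D$,

$$\frac1T\int_t^{t+T}\phi^*\phi^{*T}=\frac12\sum_jA_j^2\pi_j\pi_j^T+O(1/T).$$

By compactness, the homogeneous part of (11) with $\phi=\phi^*$ is exponentially stable, uniformly on $\mathbb D$. The map $\phi\mapsto\phi\phi^T/(1+|\phi|^2)$ is globally Lipschitz, so Gronwall's inequality preserves this stability when $\|\tilde v\|_\infty$ is small. Variation of constants, with the input bounded by $\gamma|e|$, gives (17). ∎

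#### 2) A Dissipation Inequality

The next lemma bounds the low-frequency content of the torque without using damping.

**Lemma 3.2.** For a signal $F$ on $[t_0,t_1]$, let $\mathcal F F(\nu)=\int_{t_0}^{t_1}F(t)e^{-\mathbf i\nu t}dt$. If $E\le1$ on this interval, then

$$\int_{|\nu|\le\nu_0/2}|\mathcal F\tau|^2d\nu\le c\left(\|\omega\|_2^2+\|E\|_\infty\right).$$

*Proof:* Let $s=\mathbf i\nu$ with $|\nu|\le\nu_0/2$. Write $\Delta F=F(t_1)e^{-st_1}-F(t_0)e^{-st_0}$, so that $\mathcal F\dot F=s\mathcal FF+\Delta F$. Put $\zeta=\mathcal F\dot\eta$. Transforming the second equation of (4) and multiplying by $s$ gives

$$(K-\nu^2I+\mathbf i\nu C)\zeta=K\Delta\eta-s\Delta\psi-s^2\delta^T\mathcal F\omega .$$

Multiply by the conjugate transpose of $\zeta$ and take real parts. The term containing $C$ disappears. Since $|\zeta|\le|K^{1/2}\zeta|/\nu_0$, we obtain

$$\tfrac34|K^{1/2}\zeta|\le|K^{1/2}\Delta\eta|+\tfrac12|\Delta\psi|+c|\mathcal F\omega| .$$

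Hence $\mathcal F\dot h=s(J\mathcal F\omega+\delta\zeta)+\Delta h$ satisfies

$$|\mathcal F\dot h|\le c\left(|\mathcal F\omega|+\|E\|_\infty^{1/2}\right).$$

Now use $\tau=\dot h+\omega^\times J\omega$, the bound $|\omega^\times J\omega|\le c|\omega|$, and Plancherel's theorem. ∎

**Lemma 3.3.** There is a constant $c_0>0$ such that, if $E\le1$ on $[t_0,t_1]$, then

$$\int_{t_0}^{t_1}(P(D)e)^T\tau\,dt\ge c_0\|z\|_2^2-c\left(\|\omega\|_2^2+\|E\|_\infty+\|\tilde v\|_\infty^2\right). \tag{18}$$

*Proof:* Consider one axis. For $|\nu|\ge\nu_0/2$, we have $2r\arctan(\lambda/|\nu|)\le1$. Since $r$ is odd,

$$-\operatorname{Re}m(\mathbf i\nu)=(\nu^2+\lambda^2)^r\cos\big(2r\arctan(\lambda/|\nu|)\big)\ge\tfrac12(\nu^2+\lambda^2)^r .$$

Since $P$ is odd, $P(\mathbf i\nu)^2=-|P(\mathbf i\nu)|^2$. Therefore, for all real $\nu$,

$$P(\mathbf i\nu)^2\operatorname{Re}m(\mathbf i\nu)\ge c_0|P(\mathbf i\nu)|^2\sum_{j=0}^r\nu^{2j}-c\,|m(\mathbf i\nu)|^2\,\mathbf 1_{\{|\nu|\le\nu_0/2\}} . \tag{19}$$

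Extend $\tilde x$ beyond each endpoint by its Taylor polynomial of degree $2r-1$, multiplied by a fixed smooth cutoff that equals one near the endpoint and vanishes at distance one. The extension $X$ has compact support and belongs to $H^{2r}(\mathbb R)$. Outside $[t_0,t_1]$, its derivatives up to order $2r$ are bounded by $c\|\tilde v\|_\infty$.

Let $\hat X$ be its Fourier transform. Since $m(D)X=\tau$ on $[t_0,t_1]$,

$$|m(\mathbf i\nu)\hat X-\mathcal F\tau|\le c\|\tilde v\|_\infty .$$

Multiply (19) by $|\hat X|^2$ and integrate. Plancherel's theorem gives

$$\int_{\mathbb R}\big(P(D)^2X\big)\big(m(D)X\big)dt\ge c_0\sum_{j=0}^r\int_{\mathbb R}|D^jP(D)X|^2dt-c\int_{|\nu|\le\nu_0/2}|\mathcal F\tau|^2d\nu-c\|\tilde v\|_\infty^2 .$$

On $[t_0,t_1]$, the integrand on the left equals $(P(D)e)\tau$. The rest of that integral has magnitude at most $c\|\tilde v\|_\infty^2$. Summing over the axes and applying Lemma 3.2 proves (18). ∎

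#### 3) Uniform Regulation

We first treat small controller errors. Put

$$S_0^2=E(t_0)+kU(t_0)+\mu^2+k^{-1}\left(|\tilde v(t_0)|^2+|\tilde R(t_0)|^2\right).$$

**Lemma 3.4.** There are constants $\epsilon_2>0$ and $k_*\ge1$ with the following property. If $k\ge k_*$ and $S_0,|\tilde v(t_0)|,|\tilde R(t_0)|\le\epsilon_2$, then the solution exists on $[t_0,\infty)$ and satisfies there

$$\|E\|_\infty+k\left(\|U\|_\infty+\|q_{ev}\|_2^2+\|\omega_e\|_2^2\right)+k^{-1}\left(\|z\|_2^2+\|\tilde R\|_2^2\right)\le cS_0^2,$$

$$\|\tilde v\|_\infty+\|\tilde R\|_\infty\le c\left(S_0+|\tilde v(t_0)|+|\tilde R(t_0)|\right).$$

*Proof:* On an interval $[t_0,t_1]$ of existence, define

$$S^2=S_0^2+\|E\|_\infty+k^{-1}\|z\|_2^2 .$$

Suppose that $k\ge1$ and $S,|\tilde v(t_0)|,|\tilde R(t_0)|\le\epsilon$, where $\epsilon$ is a small constant to be fixed. Lemma 3.1 gives

$$\|\tilde v\|_\infty\le c(|\tilde v(t_0)|+S)\le c\min\{\epsilon,\sqrt kS_0+S\},$$

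$$\|\tilde R\|_\infty\le c\epsilon,\qquad \|\tilde R\|_2\le c\sqrt kS .$$

By (13),

$$\|w\|_2\le c\epsilon\sqrt kS,\qquad \|w\|_1\le ckS^2 .$$

Thus (12) gives $\|y\|_2\le cS/\sqrt k$, and (15) gives

$$\|U\|_\infty+\|q_{ev}\|_2^2+\|\omega_e\|_2^2\le cS^2/k .$$

For small $\epsilon$, it follows that $q_{e4}\ge0$, $\|\omega\|_2\le cS$ and $\|g\|_1+\|g\|_2\le cS^2/\sqrt k$.

By (9), $|\rho(t_0)|\le c\sqrt kS_0$. The second equation of (14) then shows that $\bar w=w-\lambda\rho$ satisfies

$$\|\bar w\|_2\le c\sqrt k(S_0+\epsilon S),\qquad \|\bar w\|_1\le c(\sqrt kS_0+kS^2).$$

Using (9) and both bounds on $\|\tilde v\|_\infty$, we get

$$\int|\bar w||\tau|\,dt\le\|\bar w\|_2\|z\|_2+c\|\bar w\|_1\|\tilde v\|_\infty\le ck(S_0S+\epsilon S^2). \tag{20}$$

By (4) and (14),

$$k\dot E\le-(P(D)e)^T\tau+\bar w^T\tau+k\,\omega_d^T\tau .$$

Integrate over $[t_0,t]$, and bound the three terms by (18), (20) and (5), respectively. For every $t\le t_1$,

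$$kE(t)+c_0\int_{t_0}^t|z|^2\le kE(t_0)+c(S^2+kS_0^2)+ck(S_0S+\epsilon S^2).$$

Since $E(t_0)\le S_0^2\le S_0S$, this implies

$$S^2\le cS_0S+c(\epsilon+k^{-1})S^2 .$$

Fix $\epsilon$ and $k_*$ so that $c(\epsilon+k_*^{-1})\le1/2$. Then $S\le\epsilon$ implies $S\le c_1S_0$, for a constant $c_1\ge2$.

Take $\epsilon_2=\epsilon/(2c_1)$. The quantity $S$ is continuous in $t_1$ and is at most $\sqrt2S_0$ at $t_1=t_0$. It therefore never reaches $\epsilon$. The state stays bounded, so the solution exists for all time. The stated bounds follow from the estimates above and (17). ∎

We can now allow large initial errors in the controller.

**Theorem 3.1.** Let $\mathbb S$, $\mathbb D$, $\lambda$ and $\gamma$ be as above. There is $\epsilon_0>0$, and for each $\varrho>0$ there are $k_0,c_\varrho>0$, such that the following holds for every $k\ge k_0$, every spacecraft in $\mathbb S$ and every $d\in\mathbb D$. If

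$$H:=E(0)+kU(0)+\mu^2\le\epsilon_0,\qquad \Theta:=|\tilde v(0)|^2+|\tilde R(0)|^2\le\varrho,$$

then the solution under (8) exists on $[0,\infty)$ and satisfies

$$\sup_t(E+kU)+k\int_0^\infty\left(|q_{ev}|^2+|\omega_e|^2\right)dt+\frac1k\int_0^\infty|\tilde R|^2dt\le c_\varrho\Big(H+\frac\Theta k\Big), \tag{21}$$

$$\sup_t\left(|\tilde v|^2+|\tilde R|^2\right)\le c_\varrho(H+\Theta). \tag{22}$$

Moreover, $q-q_d\to0$, $\omega-\omega_d\to0$ and $\hat R\to R$. In particular, (8) solves Problem 2.1.

*Proof:* Constants written $c_\varrho$ may also depend on $\varrho$.

By Lemma 3.1, there are $\epsilon_3\in(0,1]$, independent of $\varrho$, and $T_0=T_0(\varrho)$, independent of $k$, such that

$$E\le\epsilon_3^2\ \text{on }[0,T_0]\quad\Longrightarrow\quad|\tilde v(T_0)|,|\tilde R(T_0)|\le\epsilon_2 . \tag{23}$$

Indeed, (16) gives $|\tilde v|\le c\epsilon_3\le\epsilon_1$ after a time determined by $\varrho$, and it bounds $\tilde R$ at that time. Then (17) gives $|\tilde R|\le c\epsilon_3$ after a further such time.

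Consider any $[0,t_1]\subset[0,T_0]$ on which $E\le\epsilon_3^2$. Write $\tau=-ky+b$, where $b=f_{\hat R}[x]+d$. This is a polynomial in $(\tilde v,\tilde R)$ with bounded coefficients, and it vanishes at the origin. By (16),

$$|\tilde v|^2+|\tilde R|^2+|b|^2\le c_\varrho\left(\Theta+\|E\|_\infty\right). \tag{24}$$

For $V=E+4k\lambda U$, equations (4) and (6) give

$$\dot V\le-\tfrac k2|\omega_e|^2+\tfrac1{2k}|b|^2+\omega_d^T\tau .$$

Take $\epsilon_0\le1$, so that $\mu\le1$. Integrate, and use (5), (24) and Young's inequality. For sufficiently large $k$,

$$\|V\|_\infty+k\|\omega_e\|_2^2\le cH+c_\varrho\Theta/k, \tag{25}$$

where $c$ is independent of $\varrho$.

Choose first $\epsilon_0$ small and then $k_0$ large. The right side of (25) is then below $\epsilon_3^2$, so by continuity (24) and (25) hold on all of $[0,T_0]$. At $t_0=T_0$, they give $S_0^2\le cH+c_\varrho\Theta/k$, which the same choices make at most $\epsilon_2^2$. By (23), Lemma 3.4 applies from $T_0$ onward. Adding its bounds to (24) and (25) proves (21) and (22).

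For each fixed spacecraft, $q_{ev}$, $\omega_e$ and $\tilde R$ are uniformly continuous and square integrable. Barbalat's lemma shows that they tend to zero. Since $q_{e4}\ge0$ after $T_0$, we also have $q-q_d\to0$. ∎

**Remark 3.2.** The theorem covers a sufficiently slow rest-to-rest manoeuvre through any angle. Start the reference at the initial attitude, so that $H=\mu^2$. The controller may start from $v=0$ and $\hat R=0$, since $\Theta$ is then bounded on $\mathbb D$. For station keeping from rest, $H=0$. The whole learning transient then produces a pointing error of order $1/k$ and a vibration energy of order at most $1/k$, even if a tone coincides with an undamped mode.

### C. Vibration Suppression and Global Convergence

Call $(\nu,\xi)$, with $\nu>0$ and $0\ne\xi\in\mathbb R^n$, a *hidden mode* if

- $K\xi=\nu^2\xi$ and $C\xi=0$, and
- on each axis $i$, either $(\delta\xi)_i=0$ or $\nu$ is one of the $\sigma_{ij}$.

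There is no hidden mode when $C>0$.

**Theorem 3.2.** Under the conditions of Theorem 3.1, $\eta\to0$ if there is no hidden mode.

*Proof:* We have $\omega\to0$. Also $e\to0$, since $e,\dot e\in L_2$. Every sequence of times tending to infinity has a subsequence along which the time shifts of $(\eta,\psi,\tilde v)$ converge locally uniformly.

The limit $\eta_\infty$ is bounded on $\mathbb R$ and solves $\ddot\eta_\infty+C\dot\eta_\infty+K\eta_\infty=0$. Hence it is a finite sum of terms $\xi_\nu e^{\mathbf i\nu t}$ with $\nu\ne0$, $C\xi_\nu=0$ and $K\xi_\nu=\nu^2\xi_\nu$.

Passing to the limit in the sense of distributions gives $m(D)\tilde x_\infty=\delta\ddot\eta_\infty$ and $P(D)\tilde x_\infty=0$. Thus $P(\mathbf i\nu)(\delta\xi_\nu)_i=0$ on each axis. A nonzero real or imaginary part of $\xi_\nu$ would define a hidden mode. Therefore every such limit $\eta_\infty$ is zero. ∎

**Remark 3.3.** Two restrictions above are unavoidable for feedback from $q$ and $\omega$. If $\ddot\eta_h+C\dot\eta_h+K\eta_h=0$, then replacing $(\eta,d)$ by $(\eta+\eta_h,\,d+\delta\ddot\eta_h)$ leaves $q$, $\omega$ and $u$ unchanged.

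First, for a hidden mode take $\eta_h=\epsilon\xi\sin\nu t$. The disturbance keeps its frequencies and changes arbitrarily little, but $\eta\to0$ cannot hold in both cases.

Second, take two undamped modes on one axis, at frequencies $\sigma\ne\sigma'$ above $\nu_0$. A suitable $\eta_h$ replaces a tone at $\sigma$ by one at $\sigma'$. Hence, when $\mathbb D$ contains both disturbances, no law guarantees frequency convergence on $\mathbb S$ without restricting the initial energy.

The global set-point convergence sought in [4] can be retained. Choose a smooth $\chi\ge0$ with $\chi(\kappa)=0$ for $\kappa\le1$ and $\chi(\kappa)\ge\kappa^2$ for $\kappa\ge2$. Replace the control torque in (8) by

$$u=-\left[k+\chi(\kappa)(1+|y|^2)\right]y+f_{\hat R}[x],\qquad \dot\kappa=|y|^2+|y|^4 . \tag{26}$$

**Theorem 3.3.**

(i) With $\kappa(0)=0$ and $k_0$ enlarged if necessary, (26) coincides with (8) on every trajectory covered by Theorem 3.1.

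(ii) Let $\omega_d=0$ and $k>0$. For any spacecraft with $J_{mb},C,K>0$, any disturbance (3), with zero amplitudes allowed, and any initial state, the solution under (26) is bounded and $(q_{ev},\omega,\eta)\to0$.

*Proof:* By (21), $\int_0^\infty(|y|^2+|y|^4)dt\le c_\varrho/k\le1$ for large $k$. This proves (i).

In (ii), constants may depend on the spacecraft, the disturbance and the initial state. On an interval $[0,t]$ of existence, let $\Gamma=1+\kappa(t)-\kappa(0)$. By (15) and $|q_{ev}|\le1$,

$$\int_0^t(|\omega|^2+|\omega|^4)\le c\Gamma .$$

The pair $(\eta,\psi)$ obeys a Hurwitz linear system driven by $\omega$. Together with (10), this bounds the $L_2$ and $L_\infty$ norms of $(\eta,\psi,\tilde v-Bh)$ by $c\Gamma^{1/2}$. Hence $\|\tilde v\|_2^2\le c\Gamma$. By (11), $\frac d{dt}|\tilde R|^2\le\frac\gamma2|e|^2$, so $\|\tilde R\|_\infty^2\le c\Gamma$.

On each axis, let $\Pi$ be the orthogonal projection onto the span of the values of $\phi^*$. The trigonometric polynomial $\phi^*$ is persistently exciting on this span. By (11),

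$$\tfrac d{dt}\Pi\tilde R=-\gamma\frac{\phi^*\phi^{*T}}{1+|\phi^*|^2}\Pi\tilde R+O\big((1+|\tilde R|)|\tilde v|\big).$$

Thus $\|\Pi\tilde R\|_2\le c\Gamma$. Next,

$$b=f_{\hat R}[x]+d=f_{\hat R}[\tilde x]-\big(s(s+\lambda)\tilde p^2\big)[x^*],$$

and $(s^{j+1}\tilde p)[x^*]=(\Pi\tilde R)^TD^j\phi^*$ for $j\ge0$. It follows that

$$|b|\le c(1+|\tilde R|^2)|\tilde v|+c|\tilde R||\Pi\tilde R|,\qquad \|b\|_2\le c\Gamma^{3/2}.$$

Multiply $J_{mb}\dot y=\tau-\omega^\times J\omega-\delta\dot\psi+2\lambda J_{mb}\dot q_{ev}$ by $y^T$ and integrate. Since $\|y\|_2\le\Gamma^{1/2}$,

$$\tfrac12y(t)^TJ_{mb}y(t)+\int_{\kappa(0)}^{\kappa(t)}\chi(s)\,ds\le c\Gamma^2 .$$

The integral grows at least cubically in $\Gamma$, so $\Gamma$ and $y$ are bounded. Hence all states are bounded and the solution exists for all time. Finally, $q_{ev},\omega,\eta\in L_2$ have bounded derivatives, so they tend to zero. ∎

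## IV. Example

Consider the four-mode spacecraft of [4, Section IV]. Its modal frequencies are approximately $1.097$, $1.276$, $1.654$ and $2.289$, and

$$J_{mb}\approx\begin{bmatrix}J_{11}-9.598&-1.379&0.121\\-1.379&92.070&0.237\\0.121&0.237&3.002\end{bmatrix}.$$

By Gershgorin's theorem, it belongs to $\mathbb S$ with $\underline J=2$, $\bar J=103$ and $\nu_0=1$ whenever $14\le J_{11}\le100$.

For one tone per axis, take $\lambda=1/12$. On each axis, (8) becomes

$$(D+\lambda)^6x=u,\qquad u=-k(\omega_e+2\lambda q_{ev})+f_{\hat R}[x],\qquad \dot{\hat R}=-\gamma\,\frac{\dot x\,(x^{(3)}+\hat R\dot x)}{1+\dot x^2},$$

where

$$f_R(s)=(s+\lambda)\left[5\lambda s^4+(10\lambda^2-2R)s^3+10\lambda^3s^2+(5\lambda^4-R^2)s+\lambda^5\right].$$

The controller has 21 states, and $\hat R$ estimates $\sigma^2$.

Let $\mathbb D$ allow biases in $[-1,1]$, amplitudes in $[1,6]$ and frequencies in $[0.2,2.5]$. This range contains the disturbances of [4] and all four resonances. Theorem 3.1 supplies one gain for the whole range. The same gain and bounds remain valid if $C$ is set to zero, or if any number of modes above $\nu_0$ are added within the inertia bounds.

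For the frequencies $1$ and $0.8$ used on the first two axes in [4], the four-mode model has no hidden mode, because the first row of $\delta$ has no zero entry. Theorem 3.2 therefore gives $\eta\to0$ even with $C=0$ and the third tone exactly at a resonance.

The contrast with Lemma 2.1 is explicit. From torque to minus angular velocity, the linearized controller has transfer function $Q/k$ with $Q=P^2/m$, and

$$\operatorname{Re}Q(\mathbf i\nu)=\frac{\nu^2(\sigma^2-\nu^2)^2}{(\nu^2+\lambda^2)^3}\cos\Big(6\arctan\frac\lambda\nu\Big)\ge0\qquad\text{for }\nu\ge\tfrac12 .$$

The sign-changing factor $\sigma^2-\nu^2$ that caused instability now appears squared. This example is analytical: we have not evaluated $k_0$ or $\epsilon_0$, and the values implied by the proof are likely to be conservative.

## V. Conclusion

This paper has shown that disturbances of unknown frequencies can be rejected with gains and transient bounds independent of the damping and the number of flexible modes. Squaring the adaptive internal model keeps the linearized controller dissipative at all admissible modal frequencies and makes the effect of the estimation error quadratic.

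The uniform guarantee requires inertia bounds, a lower bound on the modal frequencies, a compact class of distinct nonvanishing tones, a start near rest and a slow reference. Outside that regime, we have proved set-point convergence for positive definite damping, without uniform bounds. Whether uniform bounds are possible when only an upper bound on the number of tones is known is left open.
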